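# A Convergence Dichotomy and Sharp Rates for Inexact Cauchy Steps in Semialgebraic Regularized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Method iR2N of Allaire, Le Digabel and Orban minimizes $F=f+h$, where $\nabla f$ is Lipschitz continuous. It admits any approximate proximal step that does not increase the proximal model and whose norm is at least a fraction $\kappa_s$ of that of an exact step. Its steps are square summable, and its authors remark that summability appears to require the Kurdyka–Łojasiewicz property. We show that this property does not suffice, and determine what does. Let $F$ be semialgebraic, let $h$ be finite and weakly convex, and let the step lengths stay below the reciprocal of the weak convexity modulus. Then all bounded runs converge if and only if $h$ is nondifferentiable at only finitely many stationary points. In dimension at least two, and for small enough step lengths or $\kappa_s$, they all have finite length if and only if there is no such point. If instead $h$ is $\alpha$-Hölder on its closed domain, $0<\alpha\le1$, the worst-case complexity of bounded runs on semialgebraic problems is $O(\kappa_s^{-2}\epsilon^{\alpha-2})$, and this order is attained. Without continuity of $h$, square summability cannot be improved, even on one strongly convex semialgebraic problem in the plane. Finally, in high dimension, every randomized method that accesses $h$ only through its values and such steps, with step lengths bounded below, needs $\Omega(\kappa_s^{-2}\epsilon^{-2})$ calls on problems that one exact proximal step solves.

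## 1 Introduction

We study inexact proximal methods for
$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+h(x),\tag{1}$$
where $f$ has a Lipschitz-continuous gradient and $h$ is proper and lower semicontinuous (lsc).

Allaire, Le Digabel and Orban [2] propose a very permissive notion of inexact proximal step. A descent procedure on the proximal subproblem may be interrupted once the *norm* of its iterate reaches $\kappa_s$ times that of a solution. Their method, iR2N, brings a stationarity measure below $\epsilon$ in $O(\kappa_s^{-2}\epsilon^{-2})$ iterations, and its steps are square summable. They leave summability open and point to the Kurdyka–Łojasiewicz (KL) property [2, Section 7].

With exact steps, the KL property gives bounded sequences of finite length, and strong convexity gives a linear rate. We show that the norm condition preserves neither conclusion. The outcome is governed by the *kinks* of (1), by which we mean the stationary points where $h$ is not differentiable. Our results are as follows.

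1. Let $F$ be semialgebraic and $h$ finite and weakly convex, with step lengths below the reciprocal of the modulus. All bounded runs of iR2N converge if and only if there are finitely many kinks. If $n\ge2$ and the step lengths or $\kappa_s$ are small enough, they all have finite length if and only if there is no kink (Theorem 1). In particular, iR2N can fail to converge on a lasso problem in three variables, even with $\kappa_s=1$.
2. Let $h$ be $\alpha$-Hölder on its closed domain, possibly nonconvex, and let $F$ satisfy a Łojasiewicz inequality. Bounded runs then have complexity $O(\kappa_s^{-2}\epsilon^{\alpha-2})$, whatever the Łojasiewicz exponent (Theorem 2). This order is attained (Proposition 5). For discontinuous $h$, square summability is the best possible conclusion even under strong convexity (Proposition 6).
3. No method that sees $h$ only through its values and such steps, with step lengths bounded below, improves on the order $\kappa_s^{-2}\epsilon^{-2}$ in high dimension. This holds even for $f=\frac12\|\cdot\|^2$ and convex $h$ (Theorem 3).

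The negative results concern the worst steps that the assumptions of [2] allow. They are not statements about a particular inner solver; see Section 6.

### Related Research

Finite length under a Łojasiewicz or KL inequality is established by Absil, Mahony and Andrews [1] for smooth descent methods, and by Attouch, Bolte and Svaiter [4] and Bolte, Sabach and Teboulle [8] for proximal methods. Extensions cover inexact forward–backward steps [9] and proximal quasi-Newton methods [12]. For weakly convex functions, Atenas et al. [3] and, most recently, Xu, Li and Pong [20] only require a small *approximate* subgradient at the new iterate, with an error controlled by the decrease or by a sequence that decays fast enough. The norm condition supplies less, namely a small subgradient at a *nearby* point, as in the termination criteria of Drusvyatskiy, Ioffe and Lewis [14]. It does not tie the difference in objective value between the two points to the decrease. Our positive convergence result controls that difference by other means and then uses the trapping argument of [1, 4].

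Bolte and Pauwels [7] and Bolte, Combettes and Pauwels [5] obtain nonconvergent iterates for other methods on convex functions built by an infinite interpolation process. Noll [17] and Ríos-Zertuche [18] show limits of the KL inequality for subgradient-type methods. Those works construct special objectives, whereas Theorem 1 decides the question for each problem in its class. Our slow runs zigzag, in the spirit of the Frank–Wolfe lower bound of Canon and Cullum [10].

The $\Omega(\epsilon^{-2})$ bound of Carmon et al. [11] relies on nonconvexity. Garber [15] proves lower bounds for a different weak proximal oracle, which retains linear convergence under quadratic growth but prevents acceleration. In Theorem 3, linear convergence itself is lost. The device of hiding a direction in high dimension is classical [11, 16].

### Notation

We write $\|\cdot\|$ for the Euclidean norm, $P_{\mathcal V}$ for the orthogonal projector onto a subspace $\mathcal V$, and $\chi$ for an indicator function. The distance to the empty set is $+\infty$.

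## 2 Background

### 2.1 Variational Analysis Concepts

We denote by $\partial$ the limiting subdifferential [19], so that $\partial F=\nabla f+\partial h$. A point $\bar x$ is *stationary* if $0\in\partial F(\bar x)$. We say that $F$ is a *Łojasiewicz function* if, for each stationary $\bar x$, there are $\theta\in(0,1)$ and $C>0$ such that
$$|F(y)-F(\bar x)|^\theta\le C\operatorname{dist}(0,\partial F(y))\quad\text{for all } y\in\operatorname{dom}F\text{ near }\bar x.\tag{2}$$

**Proposition 1** ([6, Theorem 3.1]). *A semialgebraic function that has a closed domain and is continuous on it is a Łojasiewicz function.*

We use three further standard facts [13].

- **(S1)** Sets and functions defined by first-order formulas from semialgebraic data are semialgebraic. This applies to the graph of $\partial F$ when $F$ is semialgebraic.
- **(S2)** An infinite semialgebraic set contains a nonconstant $\mathcal C^1$ arc.
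- **(S3)** A semialgebraic function of one variable that is $o(t)$ as $t\downarrow0$ is $O(t^\gamma)$ for some $\gamma>1$.

### 2.2 Models

For $x\in\operatorname{dom}h$, $g\in\mathbb R^n$ and a step length $\nu>0$, let
$$m_{\rm cp}(s):=g^Ts+\tfrac12\nu^{-1}\|s\|^2+h(x+s).$$
Its minimizers $s_{\rm cp}$ are the *exact Cauchy steps*. Fix $\kappa_s\in(0,1]$. We call $\hat s$ *admissible* for $(x,g,\nu)$ if
$$m_{\rm cp}(\hat s)\le m_{\rm cp}(0)\qquad\text{and}\qquad\|\hat s\|\ge\kappa_s\min\|s_{\rm cp}\|.\tag{3}$$
These are the requirements of [2, Section 2.3 and Assumption 6] when $h$ serves as its own model, as it does throughout this paper. When $g=\nabla f(x)$, we write $R(x,\nu):=\min\|s_{\rm cp}\|$. The stationarity measure is $\nu^{-1}R(x,\nu)$.

### 2.3 Method iR2N

The parameters are $\kappa_f,\kappa_\nabla,\kappa_B>0$, $0<\gamma_3\le1<\gamma_1\le\gamma_2$, $0<\hat\eta_1\le\hat\eta_2<1$, $0<\theta_1<1<\theta_2$ and $\sigma_0\ge\sigma_{\min}>4\kappa_f/\hat\eta_1$. From $x_0\in\operatorname{dom}h$, iteration $k$ proceeds as follows.

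1. Select a symmetric $B_k$ with $\|B_k\|\le\kappa_B$, and set $\nu_k:=\theta_1/(\|B_k\|+\sigma_k)$.
2. Obtain $g_k\approx\nabla f(x_k)$ and a step $\hat s_k$ admissible for $(x_k,g_k,\nu_k)$. Terminate if $\hat s_k=0$.
3. Let $q_k(s):=g_k^Ts+\frac12s^TB_ks+h(x_k+s)$. Select $s_k$ with $\|s_k\|\le\theta_2\|\hat s_k\|$ at which $q_k+\frac12\sigma_k\|\cdot\|^2$ is no larger than at $\hat s_k$.
4. Let $\hat\rho_k$ be the computed decrease of $F$ divided by $q_k(0)-q_k(s_k)$. If $\hat\rho_k\ge\hat\eta_1$, the iteration is *successful* and $x_{k+1}:=x_k+s_k$. Otherwise, $x_{k+1}:=x_k$.
5. Multiply $\sigma_k$ by a factor in $[\gamma_3,1]$ if $\hat\rho_k\ge\hat\eta_2$, in $[\gamma_1,\gamma_2]$ if $\hat\rho_k<\hat\eta_1$, and in $[1,\gamma_1]$ otherwise. Let $\sigma_{k+1}$ be the larger of the result and $\sigma_{\min}$.

The error in $g_k$ must not exceed $\kappa_\nabla\|s_k\|$, and the errors in the two values of $f$ must not exceed $\kappa_f\|s_k\|^2$. Let $\nu_{\max}:=\theta_1/\sigma_{\min}$. The following assumption is always in force.

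**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz, and $h$ is proper, lsc and prox-bounded with threshold larger than $\nu_{\max}$.

A *run* is any nonterminating execution with the given parameters.

**Proposition 2** ([2, Sections 3.2 and 7]). *There are $\nu_{\min}>0$ and $a>0$, independent of the run and of $\kappa_s$, with the following properties. Every run satisfies $\nu_k\in[\nu_{\min},\nu_{\max}]$ for all $k$ and has infinitely many successful iterations. On each of those, $F(x_k)-F(x_{k+1})\ge a\|\hat s_k\|^2$.*

From now on, we discard unsuccessful iterations and renumber the others. By the same analysis, this changes iteration counts only by constant factors and additive constants. A run has *finite length* if $\sum_k\|x_{k+1}-x_k\|<\infty$. We set $t_k:=\|\hat s_k\|/\kappa_s>0$, which bounds the norm of a shortest exact step $s_{k,\rm cp}$.

The next lemma contains everything that our upper bounds use.

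**Lemma 1.** *Let $b:=1+L+\nu_{\min}^{-1}+\kappa_\nabla\theta_2$. Every run satisfies*
$$F(x_k)-F(x_{k+1})\ge a\kappa_s^2t_k^2,\qquad\|x_{k+1}-x_k\|\le\theta_2t_k,\tag{4}$$
*and $y_k:=x_k+s_{k,\rm cp}\in\operatorname{dom}h$ satisfies*
$$\|y_k-x_k\|\le t_k,\qquad\operatorname{dist}(0,\partial F(y_k))\le bt_k.\tag{5}$$

*Proof.* Only the last inequality needs an argument. Optimality of $s_{k,\rm cp}$ gives $\nabla f(y_k)-g_k-\nu_k^{-1}s_{k,\rm cp}\in\partial F(y_k)$. That vector has norm at most $Lt_k+\kappa_\nabla\theta_2t_k+\nu_{\min}^{-1}t_k$. ∎

In the other direction, two inequalities suffice for a sequence to be a run.

**Lemma 2.** *Let $a_0:=\frac12(L+\nu_{\min}^{-1})$. Let $z_j\in\operatorname{dom}h$ be distinct points such that, for all $j$ and all $\nu\in[\nu_{\min},\nu_{\max}]$,*
$$F(z_j)-F(z_{j+1})\ge a_0\|z_{j+1}-z_j\|^2,\qquad\|z_{j+1}-z_j\|\ge\kappa_sR(z_j,\nu).\tag{6}$$
*Then $\{z_j\}$ is the sequence of iterates of a run with exact $f$ and $\nabla f$ and with $s_k=\hat s_k$, however $B_k$ and the factors in Step 5 are selected.*

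*Proof.* With $s:=z_{j+1}-z_j$ and $g:=\nabla f(z_j)$,
$$m_{\rm cp}(s)-m_{\rm cp}(0)\le F(z_{j+1})-F(z_j)+\tfrac12(L+\nu^{-1})\|s\|^2\le0.$$
Thus $s$ is admissible for every step length that can occur. Use it in Steps 2 and 3 for as long as the iterate is $z_j$. By Proposition 2, it is eventually accepted. ∎

All runs that we construct come from Lemma 2.

## 3 Convergence Analysis

### 3.1 Assumptions

Throughout this section, we make the following assumption. It covers the $\ell_p$-norm, total-variation and exact-penalty regularizers of [2].

**Assumption 2.** The function $h$ is finite, $h+\frac12\mu\|\cdot\|^2$ is convex for some $\mu\ge0$, and $\mu\nu_{\max}<1$.

Exact Cauchy steps are then unique, and $F$ is locally Lipschitz. The map $\partial F$ is locally bounded and has a closed graph, and $F'(x;v)=\max_{u\in\partial F(x)}u^Tv$. Moreover,
$$F(y)\ge F(x)+u^T(y-x)-\tfrac12(L+\mu)\|y-x\|^2\quad\text{for all }u\in\partial F(x).\tag{7}$$
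Since $h$ is differentiable at $x$ exactly when $\partial F(x)$ is a singleton, the set of kinks is
$$\mathcal K=\bigcup_{\delta>0}\mathcal K_\delta,\qquad\mathcal K_\delta:=\{x\mid0\in\partial F(x)\text{ and }\|u\|\ge\delta\text{ for some }u\in\partial F(x)\}.$$

We first check that exact steps are short near stationary points.

**Lemma 3.** *If $\bar x$ is stationary and $\nu\le\nu_{\max}$, then $R(x,\nu)\le\Lambda\|x-\bar x\|$ for all $x$, where*
$$\Lambda:=\left(1+\frac{\nu_{\max}^2(L+\mu)^2}{(1-\mu\nu_{\max})^2}\right)^{1/2}.$$

*Proof.* Let $s:=s_{\rm cp}$ and $e:=x-\bar x$. We have $-\nu^{-1}s-\nabla f(x)\in\partial h(x+s)$ and $-\nabla f(\bar x)\in\partial h(\bar x)$. Monotonicity of $\partial h+\mu I$ gives
$$(s+q)^T(s+e)\le0,\qquad q:=\frac{\nu}{1-\mu\nu}\big(\nabla f(x)-\nabla f(\bar x)-\mu e\big).$$
Equivalently, $\|s+\frac12(e+q)\|\le\frac12\|e-q\|$. Hence
$$\|s\|\le\tfrac12\|e+q\|+\tfrac12\|e-q\|\le(\|e\|^2+\|q\|^2)^{1/2}\le\Lambda\|e\|.\qquad∎$$

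The condition $\kappa_s\Lambda<2$ appears below. It holds for every $\kappa_s\le1$ when $\nu_{\max}(L+2\mu)\le1$, because then $\Lambda\le\sqrt2$.

### 3.2 Runs Near Kinks

Near a kink, a point can lie at height $r$ above the stationary value while its exact step has norm $O(r)$. An admissible step can then travel a distance of order $r$ and lose only $O(r^2)$ in height. Accordingly, we prescribe heights by
$$r_{j+1}:=r_j-Ar_j^2,\qquad0<r_0\le1/(2A),\tag{8}$$
for a suitable $A>0$. Because $r_{j+1}^{-1}-r_j^{-1}\in[A,2A]$, we have $r_j=\Theta(1/j)$ and $\sum_jr_j=\infty$.

Our first construction shows that a single kink destroys summability.

**Proposition 3.** *Let $n\ge2$, $\kappa_s\Lambda<2$ and $\bar x\in\mathcal K$. There is a run that converges to $\bar x$ and for which*
$$F(x_k)-F(\bar x),\qquad\|x_{k+1}-x_k\|=\|\hat s_k\|,\qquad\|s_{k,\rm cp}\|$$
*are all $\Theta(1/k)$.*

*Proof.* The function $\phi:=F'(\bar x;\cdot)$ is sublinear, nonnegative and not identically zero. We first find $v_0$ and $v_1$ such that
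$$\phi(v_0)=\phi(v_1)=1,\qquad\|v_0-v_1\|>\kappa_s\Lambda\max(\|v_0\|,\|v_1\|).\tag{9}$$
The unit sphere is connected, so the odd function $\phi(v)-\phi(-v)$ vanishes at some unit vector $v$. If $\phi(v)>0$, take $v_0=-v_1=v/\phi(v)$. Otherwise $\phi(v)=\phi(-v)=0$, and sublinearity makes $\phi$ invariant under translation along $v$. In that case, pick $w$ with $\phi(w)=1$, and take $v_0=w+Mv$ and $v_1=w-Mv$ with $M$ large.

We have $F(\bar x+\lambda v_i)-F(\bar x)=\lambda+o(\lambda)$ as $\lambda\downarrow0$. For small $r>0$, continuity therefore gives $\lambda_i(r)=r+o(r)$ with $F(\bar x+\lambda_i(r)v_i)=F(\bar x)+r$.

Use (8) with $A:=4a_0\|v_0-v_1\|^2$, and set $z_j:=\bar x+\lambda_i(r_j)v_i$, where $i=j\bmod2$. As $r_0\downarrow0$, uniformly in $j$,
$$\|z_j-\bar x\|=(\|v_i\|+o(1))\,r_j,\qquad\|z_{j+1}-z_j\|=(\|v_0-v_1\|+o(1))\,r_j.$$
For small $r_0$, the first inequality in (6) holds because $F(z_j)-F(z_{j+1})=Ar_j^2$. The second follows from (9) and Lemma 3. Thus $\{z_j\}$ is a run, with $t_k=\Theta(r_k)$.

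It remains to bound $\|s_{k,\rm cp}\|$ from below. By (5), both $\|y_k-\bar x\|$ and $\operatorname{dist}(0,\partial F(y_k))$ are $O(r_k)$. Applying (7) at $y_k$ gives $F(y_k)-F(\bar x)\le O(r_k^2)$. Hence $F(x_k)-F(y_k)\ge r_k-O(r_k^2)$, and local Lipschitz continuity gives $\|x_k-y_k\|=\Omega(r_k)$. ∎

When kinks form a curve, the infinite length can be spent traveling along it. No restriction on $n$ or $\kappa_s$ is needed.

**Proposition 4.** *Let $\delta>0$, and let $\Gamma:[0,\infty)\to\mathcal K_\delta$ be locally Lipschitz with no limit in $\mathbb R^n$ at infinity. There are a run and times $0=\tau_0<\tau_1<\cdots\to\infty$ such that*
$$\max_{\tau_k\le\tau\le\tau_{k+1}}\|x_k-\Gamma(\tau)\|\to0.$$
*In particular, the run does not converge and has the same cluster points as $\Gamma$.*

*Proof.* At almost every $\tau$, both $\Gamma$ and $F\circ\Gamma$ are differentiable, and stationarity gives
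$$\pm(F\circ\Gamma)'(\tau)=F'(\Gamma(\tau);\pm\Gamma'(\tau))\ge0.$$
Thus the locally Lipschitz function $F\circ\Gamma$ has a constant value $\bar F$. Since $\Gamma$ has no limit, there is $D>0$ such that each $\tau$ admits $\tau'>\tau$ with $\|\Gamma(\tau')-\Gamma(\tau)\|>D$.

Let $M:=(4+2\Lambda)/\delta$. Use (8) with $A:=4a_0M^2$ and with $r_0$ so small that $Mr_0\le D$ and $2(L+\mu)r_0\le\delta^2$. Let $\tau_{j+1}$ be the first time after $\tau_j$ at which
$$\|\Gamma(\tau_{j+1})-\Gamma(\tau_j)\|=Mr_j.$$
Because $\sum r_j=\infty$ and $\Gamma$ is locally Lipschitz, $\tau_j\to\infty$.

Pick $u_j\in\partial F(\Gamma(\tau_j))$ with $\|u_j\|\ge\delta$. By (7),
$$F\Big(\Gamma(\tau_j)+\frac{2r_j}{\delta}\frac{u_j}{\|u_j\|}\Big)\ge\bar F+2r_j-\frac{2(L+\mu)r_j^2}{\delta^2}\ge\bar F+r_j.$$
Hence there is $z_j$ with $F(z_j)=\bar F+r_j$ and $\|z_j-\Gamma(\tau_j)\|\le2r_j/\delta$. Lemma 3 and the triangle inequality give
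$$R(z_j,\nu)\le2\Lambda r_j/\delta=(M-4/\delta)r_j\le\|z_{j+1}-z_j\|\le2Mr_j.$$
Together with $F(z_j)-F(z_{j+1})=4a_0M^2r_j^2$, this proves (6). Finally, $\|z_j-\Gamma(\tau)\|\le(M+2/\delta)r_j$ on $[\tau_j,\tau_{j+1}]$. ∎

### 3.3 The Dichotomy

We now show that kinks are the only obstruction on semialgebraic problems. The next lemma does not assume that $h$ is differentiable in a neighborhood of $\bar x$.

**Lemma 4.** *Let $F$ be semialgebraic, and let $\bar x$ be a cluster point of a run. Then $t_k\to0$ and $\bar x$ is stationary. If $\bar x$ is not in the closure of $\mathcal K$, then $\sum_kt_k<\infty$ and $x_k\to\bar x$.*

*Proof.* By (4) and continuity, $r_k:=F(x_k)-F(\bar x)$ is positive and decreases to zero, and $t_k\to0$. Stationarity follows from (5) and closedness of the graph of $\partial F$.

Let $\mathcal U$ be a closed ball of radius $2\delta$ about $\bar x$ that contains no kink and on which (2) holds. For $t>0$, define
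$$\varphi(t):=\sup\{F(x)-F(\bar x)\mid x,y\in\mathcal U,\ \|x-y\|\le t,\ \operatorname{dist}(0,\partial F(y))\le t\}.$$
This function is finite and nonnegative, and it is semialgebraic by (S1).

We claim that $\varphi(t)=o(t)$. If not, there are $c>0$, $\tau_j\downarrow0$ and pairs $(x^j,y^j)$ feasible for $\tau_j$ with $F(x^j)-F(\bar x)\ge c\tau_j$. Along a subsequence, $x^j$ and $y^j$ converge to the same point $z\in\mathcal U$, which is stationary. It is not a kink, so $\partial F(z)=\{0\}$. Consequently, any $u_j\in\partial F(x^j)$ satisfy $u_j\to0$. Now (7) and (2) give
$$F(x^j)-F(y^j)\le\|u_j\|\tau_j+\tfrac12(L+\mu)\tau_j^2,\qquad F(y^j)-F(\bar x)\le(C\tau_j)^{1/\theta}.$$
Both bounds are $o(\tau_j)$, which is a contradiction.

By (S3), $\varphi(t)=O(t^\gamma)$ for some $\gamma>1$. Suppose that $k$ is large and $\|x_k-\bar x\|\le\delta$. Then $y_k\in\mathcal U$, and (5) gives $r_k\le\varphi(bt_k)$. Thus $t_k\ge c_1r_k^{1/\gamma}$ for a constant $c_1>0$. With $\beta:=1-1/\gamma$, concavity and (4) yield
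$$r_k^\beta-r_{k+1}^\beta\ge\beta r_k^{-1/\gamma}(r_k-r_{k+1})\ge c_2t_k,\qquad c_2:=\beta a\kappa_s^2c_1.\tag{10}$$

Choose a large $k_0$ such that $\|x_{k_0}-\bar x\|+\theta_2r_{k_0}^\beta/c_2\le\delta$. If $x_{k_0},\dots,x_k$ lie within $\delta$ of $\bar x$, then (10) gives $\sum_{j=k_0}^kt_j\le r_{k_0}^\beta/c_2$. By (4), $x_{k+1}$ also lies within $\delta$ of $\bar x$. Induction shows that $\sum t_k<\infty$, so the run converges, necessarily to $\bar x$. ∎

The three preceding results combine into our main theorem.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $F$ be semialgebraic.*

1. *Every bounded run converges if and only if $\mathcal K$ is finite.*
2. *If $\mathcal K$ is empty, then $\sum\|x_{k+1}-x_k\|$, $\sum\|\hat s_k\|$ and $\sum\|s_{k,\rm cp}\|$ are finite for every bounded run. If $\mathcal K$ is nonempty, $n\ge2$ and $\kappa_s\Lambda<2$, then all three series diverge for some bounded run.*

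*Proof.* Claim 2 follows from Lemma 4 and Proposition 3.

Let $\mathcal K$ be finite, and consider a bounded run. If one of its cluster points lies outside $\mathcal K$, it converges by Lemma 4. Otherwise, its cluster set is finite. That set is also connected, because the run is bounded and $\|x_{k+1}-x_k\|\to0$. It is therefore a single point.

Let $\mathcal K$ be infinite. By (S1) and (S2), it is uncountable, so $\mathcal K_{1/i}$ is infinite for some integer $i$. That set is semialgebraic and contains a nonconstant compact $\mathcal C^1$ arc. Apply Proposition 4 to a curve $\Gamma$ that traverses the arc back and forth. ∎

The restriction $n\ge2$ is needed. For $f=0$ and $h(x)=\max(x,0)$ on $\mathbb R$, the origin is a kink, but every run is positive and decreasing and so has finite length.

### 3.4 Examples

*The lasso.* Let $F(x)=\frac12(x_1+x_2-2)^2+\|x\|_1$ on $\mathbb R^3$, where subscripts denote components. This function is convex, coercive and piecewise quadratic. Its minimizers form the segment from $(1,0,0)$ to $(0,1,0)$, and $(0,0,1)$ is a subgradient at each of them. By Proposition 4, for every choice of parameters, some run has the entire segment as its cluster set.

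*Total variation.* Let $n\ge2$, $f=0$ and $h=\mathrm{TV}_p$. The line of constant vectors lies in some $\mathcal K_\delta$. Hence some run satisfies $\|x_k\|\to\infty$, although the problem is convex and has solutions.

*The $\ell_p$ norm.* Let $f$ be semialgebraic, possibly nonconvex, and let $h$ be a positive multiple of $\|\cdot\|_p$ with rational $p>1$. Then $\mathcal K\subseteq\{0\}$, so every bounded run converges. This covers the basis pursuit experiment of [2], where $p=1.1$.

## 4 Complexity Analysis

We now drop Assumption 2. A Łojasiewicz inequality does improve the complexity bound of [2], but the gain is set by the continuity of $h$.

**Theorem 2.** *Let Assumption 1 hold and let $F$ be a Łojasiewicz function. Let $\operatorname{dom}h$ be closed, and let $h$ be $\alpha$-Hölder on bounded subsets of it, where $0<\alpha\le1$. For each bounded set $\mathcal X$, there is $C>0$, independent of $\kappa_s$, such that every run in $\mathcal X$ satisfies*
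$$|\{k\mid t_k\ge\epsilon\}|\le C\kappa_s^{-2}\epsilon^{\alpha-2}\qquad(0<\epsilon\le1).\tag{11}$$
*Moreover, $F(x_k)-\lim_jF(x_j)=O(k^{-\alpha/(2-\alpha)})$, and $\sum t_k^q<\infty$ for all $q>2-\alpha$. If $\alpha=1$, then $\sum_{j\le k}t_j=O(\log k)$.*

Since $\nu_k^{-1}\|s_{k,\rm cp}\|\le t_k/\nu_{\min}$, inequality (11) is an $O(\kappa_s^{-2}\epsilon^{\alpha-2})$ complexity bound. By Proposition 1, the Łojasiewicz hypothesis is automatic here when $F$ is semialgebraic.

*Proof.* The set $\mathcal Y:=\{y\in\operatorname{dom}h\mid\operatorname{dist}(y,\mathcal X)\le1\}$ is compact, and $F$ is $\alpha$-Hölder on it. Each $z\in\mathcal Y$ has a neighborhood in $\mathcal Y$ on which $|F(y)-F(z)|\le1$ and
$$|F(y)-F(z)|\le C_z\operatorname{dist}(0,\partial F(y)).$$
If $z$ is stationary, this follows from (2). If it is not, the distance is bounded away from zero near $z$, because $F$ is continuous on its domain.

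A finite subcover yields a finite set $\mathcal W\subset\mathbb R$ such that $\operatorname{dist}(F(y),\mathcal W)\le C_1\operatorname{dist}(0,\partial F(y))$ on $\mathcal Y$. By (5),
$$\operatorname{dist}(F(x_k),\mathcal W)\le C_2t_k^\alpha\qquad\text{whenever }t_k\le1.\tag{12}$$

Fix $\tau\in(0,1]$, and consider the indices with $t_k\in(\tau/2,\tau]$. Their values $F(x_k)$ lie in $|\mathcal W|$ intervals of length $2C_2\tau^\alpha$. By (4), those values are at least $a\kappa_s^2\tau^2/4$ apart. The number of such indices is thus at most
$$|\mathcal W|\big(1+8C_2a^{-1}\kappa_s^{-2}\tau^{\alpha-2}\big).$$
At most $(\max_{\mathcal Y}F-\min_{\mathcal Y}F)/(a\kappa_s^2)$ indices have $t_k>1$. Summing over $\tau=2^{-i}\ge\epsilon$ proves (11).

By (11), the $i$-th largest term of $\{t_k\}$ is $O(i^{-1/(2-\alpha)})$. This gives both statements on sums. It also gives an index $j\in[k/2,k]$ with $t_j=O(k^{-1/(2-\alpha)})$. By (12), the limit of $F(x_j)$ belongs to $\mathcal W$, and it is the element of $\mathcal W$ nearest to $F(x_j)$ for large $j$. The rate follows from (12) and $F(x_k)\le F(x_j)$. ∎

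For $\alpha=1$, the orders $1/\epsilon$, $1/k$ and $\log k$ are attained on *every* problem to which Proposition 3 applies. The next example shows sharpness for each $\alpha$, including the dependence on $\kappa_s$.

**Proposition 5.** *Let $f=0$ and $h(u,v)=|u|^\alpha$ on $\mathbb R^2$, where $0<\alpha\le1$. The hypotheses of Theorem 2 hold. For each $\kappa_s$, there is a run, in a bounded set independent of $\kappa_s$, with*
$$\|s_{k,\rm cp}\|=F(x_k)^{1/\alpha}=\Theta\big((1+\kappa_s^2k)^{-1/(2-\alpha)}\big),$$
*where the constants do not depend on $\kappa_s$.*

*Proof.* Inequality (2) holds because $\operatorname{dist}(0,\partial F)\ge\alpha$ for $0<|u|\le1$. Define $z_j=(u_j,v_j)$ by $u_0^{2-\alpha}=\alpha\nu_{\min}/2$, $v_0=0$ and
$$u_{j+1}:=u_j(1-\delta_j)^{1/\alpha},\qquad v_{j+1}:=v_j+(-1)^j\kappa_su_j,\qquad\delta_j:=\kappa_s^2u_j^{2-\alpha}/\nu_{\min}.$$
Then $u_j$ is positive and decreasing, $|v_j|\le u_0$ and $\delta_j\le\alpha\kappa_s^2/2$.

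Bernoulli's inequality gives $u_j-u_{j+1}\le\kappa_su_j$, so
$$\kappa_s^2u_j^2\le\|z_{j+1}-z_j\|^2\le2\kappa_s^2u_j^2.$$
Also $F(z_j)-F(z_{j+1})=\kappa_s^2u_j^2/\nu_{\min}=2a_0\kappa_s^2u_j^2$, since $L=0$.

Any minimizer of $|y|^\alpha+(y-u_j)^2/(2\nu)$ lies in $[0,u_j]$. On that interval, $y^\alpha\ge yu_j^{\alpha-1}\ge yu_j/\nu$, so the only minimizer is $0$. Hence $R(z_j,\nu)=u_j$, and (6) holds. Finally,
$$u_{j+1}^{\alpha-2}-u_j^{\alpha-2}=u_j^{\alpha-2}\big((1-\delta_j)^{-(2-\alpha)/\alpha}-1\big)=\Theta(\kappa_s^2).\qquad∎$$

As $\alpha\downarrow0$, Theorem 2 approaches the square summability proved in [2]. Without continuity of $h$, no faster decay can be guaranteed.

**Proposition 6.** *Let $\nu_{\max}\le1$. On $\mathbb R^2$, let $f=\frac12\|\cdot\|^2$, and let $h(u,v)=u^2/v$ for $v>0$, $h(0,0)=0$ and $h=+\infty$ elsewhere. Then $F$ is lsc, semialgebraic and strongly convex, with minimum $F(0)=0$. For every $\kappa_s\le1$ and every positive square-summable sequence $\{\delta_k\}$, there are $c>0$ and a run with*
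$$\|x_{k+1}-x_k\|\ge c\delta_k,\qquad\nu_k^{-1}\|s_{k,\rm cp}\|\ge c\delta_k,\qquad x_k\to0,\qquad F(x_k)\to1.$$

*Proof.* The function $h$ is the closed perspective of $u^2$, hence lsc and convex. The exact step from $z$ ends at $\operatorname{prox}_{\nu h}((1-\nu)z)$. That point has norm at most $(1-\nu)\|z\|$, because the proximal operator is nonexpansive and fixes $0$. Thus
$$\nu\|z\|\le R(z,\nu)\le(2-\nu_{\min})\|z\|.\tag{13}$$

Let $\lambda:=1-\nu_{\min}/2\ge\frac12$ and $\tau_j:=c\sum_i\lambda^{|i-j|}\delta_i$. This sequence is square summable by Young's convolution inequality. It satisfies $\tau_j\ge c\delta_j$ and $\lambda\tau_j\le\tau_{j+1}\le2\tau_j$. Take $c$ so small that, for all $j$,
$$\tau_j\le\tfrac12,\qquad(2-\nu_{\min})(1+2\tau_j)\le1+\lambda.$$

Let $r_j:=1+18a_0\sum_{i\ge j}\tau_i^2$. The function $v\mapsto F(\tau_j,v)$ tends to $+\infty$ as $v\downarrow0$ and is at most $\frac34$ at $v=\tau_j$. Hence it equals $r_j$ at some $v_j\in(0,\tau_j)$. There, $\tau_j^2/v_j\ge1-\tau_j^2\ge\frac34$, so $v_j\le2\tau_j^2$.

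Set $z_j:=((-1)^j\tau_j,v_j)$. Then $\|z_j\|\le\min(\sqrt2,1+2\tau_j)\tau_j$, and (13) gives
$$R(z_j,\nu)\le(1+\lambda)\tau_j\le\|z_{j+1}-z_j\|\le3\sqrt2\,\tau_j.$$
Since $F(z_j)-F(z_{j+1})=18a_0\tau_j^2$, condition (6) holds. The remaining claims follow from (13), $\|z_j\|\ge\tau_j$, $\tau_j\to0$ and $r_j\to1$. ∎

## 5 A Lower Bound for All Methods

The runs above take $s_k=\hat s_k$. One might hope to do better with inner iterations, momentum or modified linear terms. We show that none of these improves the dimension-free bound as long as the step lengths stay bounded below.

Fix $\nu_0\in(0,\frac12]$. A *method* knows $f$ and $\operatorname{dom}h$, and may be randomized. It learns about $h$ only through calls $(x,g,\nu)$ with $x\in\operatorname{dom}h$, arbitrary $g$ and $\nu\ge\nu_0$. An *admissible oracle* answers with $h(x)$ and a step satisfying (3). It may use randomness and remember past calls. The method finally outputs a point of $\operatorname{dom}h$.

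**Theorem 3.** *Let $\kappa_s\in(0,1]$, $\epsilon>0$ and $\Delta\ge9\nu_0\epsilon^2$, and let $N$ be an integer with*
$$1\le N\le\frac{\Delta}{2880\,\kappa_s^2\nu_0\epsilon^2}.$$
*Let $n=19N+9$ and $f=\frac12\|\cdot\|^2$. For every method that makes at most $N$ calls, there are a proper lsc convex semialgebraic $h$ with $F(0)-\min F\le\Delta$ and an admissible oracle such that, with probability at least $\frac12$, the output $x$ satisfies $\nu_0^{-1}R(x,\nu_0)>\epsilon$.*

The bound is tight up to an absolute constant. For this $f$, the iteration $x\leftarrow x+\hat s$ with $g=x$ and $\nu=\nu_0$ decreases $F$ by at least $\|\hat s\|^2/(4\nu_0)$. Started at $0$, it reaches $\|\hat s\|\le\kappa_s\nu_0\epsilon$, and hence $\nu_0^{-1}R(x,\nu_0)\le\epsilon$, within $1+4\Delta/(\kappa_s^2\nu_0\epsilon^2)$ calls. By contrast, an exact answer to the single call $(0,0,1)$ is the minimizer of $F$.

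To construct the instance, write $x=(u,\zeta)$ and $g=(g_u,g_\zeta)$ in $\mathbb R^{n-1}\times\mathbb R$, and set
$$d:=3\nu_0\epsilon,\qquad G:=\Delta/d,\qquad\omega:=\big(40\kappa_s^2d/(\nu_0G)\big)^{1/2}.$$
The hypotheses give $\nu_0G\ge d$ and $N\omega^2\le\frac18$. Let $\mathcal B$ be the ball of radius $d$ about $0$ in $\mathbb R^{n-1}$, and let $\Pi$ be the projection onto it. For a unit vector $e$, define
$$h(u,\zeta):=\chi_{\mathcal B}(u)-Ge^Tu.\tag{14}$$
Then $F(0)-\min F\le Gd=\Delta$.

The next lemma shows that an admissible step can reveal very little about $e$. It gains a little model decrease in $u$ and spends that gain on a long move in $\zeta$.

**Lemma 5.** *Consider a call $(x,g,\nu)$ for (14). Let $\mathcal V$ be a subspace containing $u$ and $g_u$, and let $w\perp\mathcal V$ be a unit vector with $e^Tw=\omega$. There is an admissible step that is a function of the call, $P_{\mathcal V}e$ and $w$ only.*

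*Proof.* Let $c:=\nu G\ge d$ and $\beta:=\|P_{\mathcal V^\perp}e\|\in[\omega,1]$. Define
$$p:=u-\nu g_u+ce,\qquad p_0:=P_{\mathcal V}p,\qquad p_1:=p_0+c\omega w,$$
and let $y$, $y_0$ and $y_1$ be their images under $\Pi$. With $Q(z):=\|z-p\|^2$, every $z\in\mathcal B$ and $\sigma\in\mathbb R$ satisfy
$$2\nu\big(m_{\rm cp}(z-u,\sigma)-m_{\rm cp}(0)\big)=Q(z)-Q(u)+(\sigma+\nu g_\zeta)^2-\nu^2g_\zeta^2.\tag{15}$$
Thus the exact step is $(y-u,-\nu g_\zeta)$.

Up to additive constants, $Q$ equals $\|\cdot-p_0\|^2$ on $\mathcal V$ and $\|\cdot-p_1\|^2$ on $\mathcal V+\mathbb Rw$. Set $A:=\|u-y_0\|^2$ and $E:=Q(y_0)-Q(y_1)$. The projection inequality gives
$$Q(u)-Q(y_0)\ge A,\qquad E\ge\|y_0-y_1\|^2.\tag{16}$$

We next compare $E$ with $\|y-y_0\|^2$. Let $\rho:=(\|p_0\|^2+c^2)^{1/2}\ge c$ and $\Phi(\tau):=\tau-\max(\sqrt\tau-d,0)^2$. Then $\operatorname{dist}(z,\mathcal B)^2=\|z\|^2-\Phi(\|z\|^2)$, and $\Phi'(\tau)=\min(1,d/\sqrt\tau)\ge d/\rho$ for $\tau\le\rho^2$. Therefore
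$$E=\Phi(\|p_0\|^2+c^2\omega^2)-\Phi(\|p_0\|^2)\ge c^2\omega^2d/\rho.$$

Write $y=\lambda p$ and $y_0=\lambda_0p_0$, where $\lambda=\min(1,d/\|p\|)$ and $\lambda_0=\min(1,d/\|p_0\|)\ge\lambda$. Because $\|y_0\|\le\|y\|$, we have $(\lambda_0-\lambda)\|p_0\|\le\lambda(\|p\|-\|p_0\|)$. Since $\|p-p_0\|=c\beta$ and $\|p\|\ge\beta\rho$,
$$\|y-y_0\|\le\lambda\|p-p_0\|+(\lambda_0-\lambda)\|p_0\|\le2\lambda c\beta\le2dc/\rho.$$
As $c\le\rho$, it follows that $\|y-y_0\|^2\le4d^2c/\rho$. Hence
$$E\ge\frac{\omega^2c}{4d}\|y-y_0\|^2\ge10\kappa_s^2\|y-y_0\|^2.\tag{17}$$

With the convention $\operatorname{sign}0=1$, take
$$\hat s:=\big(y_1-u,\ -\nu g_\zeta-\operatorname{sign}(g_\zeta)\sqrt{A+E}\big).$$
This step is determined by the call, $p_0$ and $w$. By (15) and (16), it does not increase $m_{\rm cp}$.

By (16), $A\le2\|y_1-u\|^2+2E$, and so $\|y_1-u\|^2\ge\frac14A-\frac12E$. Using (17) and $\|y-u\|^2\le\frac54A+5\|y-y_0\|^2$, we conclude that
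$$\|\hat s\|^2\ge\|y_1-u\|^2+\nu^2g_\zeta^2+A+E\ge\nu^2g_\zeta^2+\tfrac54A+\tfrac12E\ge\kappa_s^2\big(\nu^2g_\zeta^2+\|y-u\|^2\big).\qquad∎$$

*Proof of Theorem 3.* Draw $e$ uniformly from the unit sphere. The oracle maintains a subspace $\mathcal V$, initially $\{0\}$. At each call, it does the following.

1. It adds $u$ and $g_u$ to $\mathcal V$.
2. It draws $w$ uniformly among the unit vectors of $\mathcal V^\perp$ with $e^Tw=\omega$.
3. It returns $h(x)=-G(P_{\mathcal V}e)^Tu$ and the step of Lemma 5, and adds $w$ to $\mathcal V$.

At the end, the first block of the output is also added to $\mathcal V$. If $\|P_{\mathcal V}e\|^2>\frac12$ at any time, $\mathcal V$ is frozen and the oracle answers exactly from then on. Until that time, $w$ exists because $\omega^2\le\frac18$.

Condition on the randomness of the method, the vectors added so far, and their inner products with $e$. Before freezing, these data determine all answers. We claim that $P_{\mathcal V^\perp}e$ is then uniform on a sphere of $\mathcal V^\perp$. This holds initially. It is preserved when we add a vector determined by the past and condition on its inner product with $e$. It is also preserved when we add $w$, because the joint law of $(P_{\mathcal V^\perp}e,w)$ is invariant under orthogonal transformations of $\mathcal V^\perp$.

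The method supplies at most $2N+1$ vectors, and $\dim\mathcal V^\perp\ge n-1-3N=8(2N+1)$ whenever it supplies one. By the claim, each of them raises $\|P_{\mathcal V}e\|^2$ by at most $1/(8(2N+1))$ in expectation. Each $w$ raises it by $\omega^2$. At the end,
$$\mathbb E\|P_{\mathcal V}e\|^2\le\tfrac18+N\omega^2\le\tfrac14.$$
By Markov's inequality, with probability at least $\frac12$, freezing never occurs and $\beta:=\|P_{\mathcal V^\perp}e\|\ge1/\sqrt2$ at the end.

On that event, the output $x=(u,\zeta)$ has $u\in\mathcal V\cap\mathcal B$. The first block of its exact step is $\Pi(p)-u$, where $p=(1-\nu_0)u+\nu_0Ge$ and $\|p\|\le2\nu_0G$. Projecting onto $\mathcal V^\perp$ gives
$$R(x,\nu_0)\ge\frac{d}{2\nu_0G}\,\nu_0G\beta\ge\frac{3\nu_0\epsilon}{2\sqrt2}>\nu_0\epsilon.$$
The probability bound holds on average over $e$, hence for some fixed $e$. ∎

## 6 Discussion

The norm condition of [2] costs nothing in the exponent of the general nonconvex bound, but it forfeits most of the benefit of favorable geometry. It certifies a model decrease of order $\|s_{\rm cp}\|^2$, whereas near a kink the exact step can gain an amount of order $\|s_{\rm cp}\|$. Theorem 1 shows that, for semialgebraic problems with a finite weakly convex regularizer, this is the only obstruction to convergence and summability. Sparsity-promoting regularizers are designed to place solutions at kinks, so the obstruction is present in their intended use.

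Our results do not conflict with the experiments of [2]. Their implementation enforces (3) through the sufficient test $\|\hat s_k\|\ge\kappa_sM_k$, where $M_k$ is an a priori bound on $\|s_{k,\rm cp}\|$. For the three regularizers tested, $M_k$ is bounded away from zero. When $F$ is bounded below, (4) shows that this test can succeed on only finitely many successful iterations. After that, the inner solver's own stopping rule takes over. A sharper test that keeps interrupting the inner solver must certify more than (3) if it is to guarantee finite length or a linear rate.

Theorem 1 does not cover extended-valued regularizers or regularizers that are not weakly convex. Proposition 6 shows that new behavior arises for the former, since even the objective values can converge to the wrong limit. A classification in those settings remains open.
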